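# How much non-orthogonality does transient behaviour need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Grela's fixed $T_0$ May–Wigner model, in which the Schur form of a complex $N\times N$ matrix has randomly ordered Ginibre eigenvalues and a prescribed triangular part $T_0$. We optimize transient growth over all deterministic $T_0$ of operator norm at most $w$. For a spectrum of radius $\sigma$ centred at $-\mu<-\sigma$, the large $N$ threshold for typical transient behaviour is
$$w_2=\frac{\sigma}{\sqrt{-\log(1-\sigma^2/\mu^2)}},$$
strictly below the value $\mu$ required by the reactivity criterion. Above it, a suitable $T_0$ amplifies a random initial condition exponentially in $N$, with probability tending to one. For $\mu-\sigma<w<w_2$, the optimal abundance of transient trajectories is $N^{1-p/2+o(1)}$ and the optimal worst-case amplification is $N^{2/p+o(1)}$ in probability, with an explicit $p>2$. These phases extend to exchangeable spectra that concentrate, without outliers, around a compactly supported law in the open left half-plane. The upper bounds rest on a mean-square von Neumann inequality and on a resolvent inequality for randomly ordered eigenvalues.

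---

The eigenvalues of a linearized system decide whether a perturbation eventually dies out [1]. They do not decide how large it becomes first [2]. Grela [3] separated the two questions by writing the May–Wigner matrix in Schur form, keeping its random eigenvalues and prescribing its triangular part $T_0$. He showed that a strong enough $T_0$, aligned with the initial condition, makes the average trajectory grow at time zero. This leaves open how weak $T_0$ can be, and how much growth a $T_0$ of given size can produce.

Transient growth has been computed for many particular couplings. These include dense and sparse random matrices [4–6], random triangular matrices [7], and structured networks [8, 9]. The closest rigorous work we know is that of Trefethen, Contedini and Embree [10] on bidiagonal matrices with independent diagonal entries. Their resolvent norm is bounded when the coupling is below the minimal distance to the spectrum. It is exponential in $N$ when the coupling exceeds the geometric mean distance, and subexponential in between. For the circular law seen from the origin, these two distances are $\mu-\sigma$ and $\mu$.

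In this paper we treat all triangular matrices of a given norm at once, for complex, randomly ordered spectra. The decisive quantity is the inverse second moment of the distance to the spectrum, which also appears in deformed Ginibre ensembles [11] and in mean-square stability radii [12]. Below the resulting threshold, the bidiagonal matrix follows power laws of the familiar Cramér–Kesten type [13], and we prove that no other $T_0$ has better exponents. Above it, we construct matrices with exponential amplification. We do not settle the boundary values of $w$ in this phase diagram, or the real ensemble.

## A. Systems with prescribed non-orthogonality

Consider $\dot y=My$ in $\mathbb C^N$. In the complex model of [3], $M=-\mu+O(Z+T_0)O^\dagger$. Here $O$ is unitary, $T_0$ is deterministic and strictly upper triangular, and the diagonal of $Z$ has the symmetric density proportional to
$$\prod_{i<j}|z_i-z_j|^2\,e^{-N\sum_i|z_i|^2/\sigma^2}.$$
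We take $\mu>\sigma$ and work in the Schur basis:
$$M=\Lambda+T_0,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N),\qquad \|T_0\|\le w.\tag{1}$$
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The *chain* is the matrix $(T_0)_{ij}=w\,\delta_{i+1,j}$.

Unless stated otherwise, $y_0$ is uniform on the unit sphere and independent of $M$, so $O$ plays no role. The typical amplification, the extreme amplification and the abundance of transient trajectories are
$$A=\sup_{t\ge0}|e^{tM}y_0|^2,\qquad A_{\max}=\sup_{t\ge0}\|e^{tM}\|^2,\qquad \mathcal N=\mathbb P(A>1).\tag{2}$$

In [3], the condition $A>1$ is replaced by positivity of the reactivity $R=y_0^\dagger(M+M^\dagger)y_0$. For $y_0$ fixed in the Schur basis,
$$\mathbb ER=-2\mu+y_0^\dagger(T_0+T_0^\dagger)y_0 .$$
The transient phase found there therefore requires $w>\mu$. We work with Eq. (2) directly.

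### 1. Randomness of the spectrum

An event is *negligible* if its probability decays faster than every power of $N$. It holds *with high probability* (w.h.p.) if its probability tends to one. Let $\nu$ be a probability measure with compact support $K\subset\{\operatorname{Re}z<0\}$. We allow any spectrum with the following property.

**(S)** The vector $(\lambda_1,\dots,\lambda_N)$ is exchangeable. For each $\varepsilon>0$, outside a negligible event, its empirical measure is within Prokhorov distance $\varepsilon$ of $\nu$ and every $\lambda_i$ is within $\varepsilon$ of $K$.

Independent samples from $\nu$ satisfy (S). So does Grela's model, with $\nu$ the *circular law*, uniform on $|z+\mu|\le\sigma$. Indeed, deviations of the empirical measure have probability at most $e^{-cN^2}$ [14]. Outliers are controlled by Kostlan's theorem [15]: the set $\{N|z_i|^2/\sigma^2\}$ is distributed as a set of independent gamma variables of shapes $1,\dots,N$.

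In (S) we may let $\varepsilon$ tend to zero slowly and condition on the unordered spectrum. It then suffices to treat a *regular list*. This is a deterministic list for each $N$, placed in uniformly random order, whose empirical measure tends to $\nu$ and whose maximal distance from $K$ tends to zero. Asymptotic estimates valid for every regular list hold uniformly, since one may select the worst list for each $N$. For a regular list, $\|M\|$ is bounded.

We need two facts about such lists. Put $L=\lceil\log^2N\rceil$. Take $\varepsilon>0$ and a bounded equicontinuous family of functions $\varphi$ on a compact neighbourhood of $K$. Hoeffding's inequality for sampling without replacement [16], applied to a finite net of the family, shows that outside a negligible event
$$\Big|\frac1n\sum_{j\le n}\varphi(\lambda_j)-\int\varphi\,d\nu\Big|\le\varepsilon\qquad\text{for all }\varphi\text{ and all }n\ge L.\tag{3}$$

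Next, let $M'=\Lambda'+T_0$, where the $\lambda_i'$ are independent with law $\nu$. For fixed $t$ and $w$,
$$\mathbb E|e^{tM}y|^2-\mathbb E|e^{tM'}y|^2\longrightarrow0,\tag{4}$$
uniformly over $T_0$ and deterministic unit vectors $y$.

To prove Eq. (4), cover $K$ by finitely many disjoint *cells* of diameter at most $\varepsilon$ with $\nu$-null boundaries. Within each cell, match as many $\lambda_i'$ as possible to entries of the list, uniformly at random. Match the remainder uniformly, and let $\lambda_i$ be the partner of $\lambda_i'$. By symmetry, the list is now in uniform order.

W.h.p. the fraction of the $\lambda_i'$ left over in each cell is at most $\varepsilon^2$. On that event, $\mathbb E[|\lambda_i-\lambda_i'|^2\mid\Lambda']\le C\varepsilon^2$ for every $i$. Duhamel's formula gives
$$|(e^{tM}-e^{tM'})y|\le C\int_0^t|(\Lambda-\Lambda')e^{sM'}y|\,ds .$$
Since $e^{sM'}y$ is a function of $\Lambda'$, the right side has mean square at most $C\varepsilon^2+o(1)$. This proves Eq. (4).

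## B. Transient phases in the fixed $T_0$ model

For $p\ge2$ define
$$w_p=\min_{\omega\in\mathbb R}\Big(\int\frac{d\nu(z)}{|i\omega-z|^p}\Big)^{-1/p},\qquad w_\infty=\min_{z\in K}|\operatorname{Re}z|.\tag{5}$$
The function $p\mapsto w_p$ is continuous, non-increasing and tends to $w_\infty$. It is strictly decreasing once $w_p<w_2$, because $|i\omega-z|$ is then non-constant on $K$ at the optimal $\omega$. Hence each $w\in(w_\infty,w_2)$ equals $w_p$ for exactly one $p>2$.

For the circular law, $|i\omega-z|$ is stochastically smallest at $\omega=0$. Expanding in powers of $(z+\mu)/\mu$ gives
$$w_p^{-p}=\mu^{-p}\,{}_2F_1\Big(\frac p2,\frac p2;2;\frac{\sigma^2}{\mu^2}\Big),\qquad w_2=\frac{\sigma}{\sqrt{-\log(1-\sigma^2/\mu^2)}},\qquad w_\infty=\mu-\sigma.\tag{6}$$

**Theorem 1.** *Assume (S) and fix $w>0$. Let $T_0$ range over sequences of deterministic strictly upper triangular matrices with $\|T_0\|\le w$.*

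*(a) If $w<w_\infty$, then $A_{\max}=1$ outside a negligible event.*

*(b) If $w_\infty<w<w_2$ and $w_p=w$, then every $T_0$ satisfies*
$$\mathcal N\le N^{1-p/2+o(1)},\qquad A_{\max}\le N^{2/p+o(1)}\ \ \text{w.h.p.}\tag{7}$$
*For the chain, both bounds are equalities.*

*(c) If $w>w_2$, then some $T_0$ has $A\ge e^{(c-o(1))N}$ w.h.p., and in particular $\mathcal N\to1$. Every $T_0$ has $A_{\max}\le e^{(\kappa+o(1))N}$ w.h.p. With $\ell=2\log(w/w_2)$ and a constant $C_\nu\ge0$ depending only on $\nu$,*
$$c=\frac{\ell^2}{4C_\nu+2\ell},\qquad \kappa=\max_{\omega\in\mathbb R,\ 0\le s\le1}\int\log\Big(1-s+\frac{s\,w^2}{|i\omega-z|^2}\Big)d\nu(z).\tag{8}$$

*(d) For the circular law, $c$ and $\kappa$ are both of order $(w-w_2)^2$ as $w\downarrow w_2$. If $w^2\ge\mu^2+\sigma^2/2$, then $\kappa=2\log(w/\mu)$ and the chain has $A=e^{(\kappa+o(1))N}$ w.h.p.*

Reactivity does not detect these trajectories. Since $\operatorname{Tr}T_0=0$, the reactivity of a random $y_0$ concentrates around $2\int\operatorname{Re}z\,d\nu<0$, and the event $R>0$ is negligible for every fixed $w$.

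Sections B.1 and B.2 establish two inequalities valid at finite $N$. Section B.3 deduces the upper bounds of Theorem 1, and Section B.4 gives the constructions. Section B.5 returns to initial conditions fixed in the Schur basis.

### 1. The average norm

When $w\le w_\infty$ and all $\lambda_i\in K$, the matrix $M$ is dissipative. Von Neumann's inequality [17] then bounds $\|f(M)\|$ by the supremum of $|f|$ on the left half-plane. We show that in mean square this survives up to $w_2$, with the same constant one.

Let $\mathcal H$ consist of the functions that are bounded and continuous on the closed left half-plane and holomorphic inside it. Write $\gamma=-\operatorname{Re}z$ and set
$$\rho(\omega)=\int\frac{\gamma\,d\nu(z)}{\pi|i\omega-z|^2},\qquad \|f\|_\rho^2=\int|f(i\omega)|^2\rho(\omega)\,d\omega .$$
As an average of Poisson kernels, $\rho$ is a probability density.

**Theorem 2.** *Let the $\lambda_i$ be independent with law $\nu$, and let $w\le w_2$. For all $N$ and all $f\in\mathcal H$,*
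$$\frac1N\,\mathbb E\|f(M)\|_F^2\le\|f\|_\rho^2\le\sup|f|^2.\tag{9}$$

*Proof.* For $z\in K$ put $\Delta_zf(\zeta)=(f(\zeta)-f(z))/(\zeta-z)$, which again lies in $\mathcal H$. We first show that
$$\int|f|^2d\nu+w^2\int\|\Delta_zf\|_\rho^2\,d\nu(z)\le\|f\|_\rho^2.\tag{10}$$
Write $\gamma'=-\operatorname{Re}z'$ and define
$$I(z,z')=\frac1\pi\int\frac{|f(i\omega)-f(z)|^2}{|i\omega-z|^2\,|i\omega-z'|^2}\,d\omega .$$
Poisson's formula and the bound $w^2\int|i\omega-z'|^{-2}d\nu(z')\le1$ give
$$\|f\|_\rho^2-\int|f|^2d\nu=\iint\frac{\gamma\,|f(i\omega)-f(z)|^2}{\pi|i\omega-z|^2}\,d\omega\,d\nu(z)\ge w^2\iint\gamma\,I(z,z')\,d\nu\,d\nu .$$
On the other hand, $\int\|\Delta_zf\|_\rho^2\,d\nu=\iint\gamma' I(z,z')\,d\nu\,d\nu$. After symmetrizing in $z$ and $z'$, Eq. (10) follows from the identity
$$I(z,z')-I(z',z)=\frac{\gamma-\gamma'}{\gamma\gamma'}\,|\Delta_zf(z')|^2,\tag{11}$$
whose right side has the sign of $\gamma-\gamma'$.

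To check Eq. (11), let $z\ne z'$ and $b=f(z')-f(z)$. The difference $|f-f(z)|^2-|f-f(z')|^2$ is the real part of the holomorphic function
$$F=\bar b\,\big(2f-f(z)-f(z')\big),\qquad F(z')=-F(z)=|b|^2 .$$
On the imaginary axis, $|\zeta-z|^2=(\zeta-z)(-\zeta-\bar z)$. Closing the contour to the left gives
$$I(z,z')-I(z',z)=|b|^2\operatorname{Re}\Big(\frac1{\gamma'D'}-\frac1{\gamma D}\Big),$$
where $D=(z-z')(-z-\bar z')$ and $D'=(z'-z)(-z'-\bar z)$. With $d=\operatorname{Im}(z-z')$,
$$\operatorname{Re}D=d^2-\gamma^2+\gamma'^2,\qquad \operatorname{Re}D'=d^2+\gamma^2-\gamma'^2,$$
$$|D|^2=|D'|^2=|z-z'|^2\big(d^2+(\gamma+\gamma')^2\big).$$
Substitution yields Eq. (11).

Now take row $i$ of $f(M)=f(z)+(M-z)\Delta_zf(M)$ at $z=\lambda_i$:
$$e_i^\dagger f(M)=f(\lambda_i)\,e_i^\dagger+e_i^\dagger T_0\,(\Delta_{\lambda_i}f)(M).\tag{12}$$
For a fixed function $h$, the row $e_i^\dagger T_0h(M)$ is supported on columns beyond $i$ and depends only on $\lambda_{i+1},\dots,\lambda_N$. By independence,
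$$\mathbb E\|f(M)\|_F^2=N\int|f|^2d\nu+\int\mathbb E\|T_0\,\Delta_zf(M)\|_F^2\,d\nu(z).$$
Let $M_-$ be $M$ without its first row and column. The first column of $T_0$ vanishes, so $\|T_0h(M)\|_F\le w\|h(M_-)\|_F$. Induction on $N$ and Eq. (10) prove Eq. (9). ∎

The range $w\le w_2$ is optimal. Write $G=G(\zeta)=(\zeta-M)^{-1}$. For the chain,
$$w^2|G_{ij}|^2=\prod_{k=i}^j\frac{w^2}{|\zeta-\lambda_k|^2}\qquad(i\le j).\tag{13}$$
If $w>w_2$, each factor has mean greater than one for some $\zeta$ with $\operatorname{Re}\zeta>0$. The left side of Eq. (9) then grows exponentially for $f(z)=1/(\zeta-z)$.

### 2. The resolvent as a betting game

The next bound controls higher moments and applies to an arbitrary list of eigenvalues.

**Theorem 3.** *Place any $N$ complex numbers in uniformly random order on the diagonal of $\Lambda$, and let $\zeta$ differ from all of them. Let $q\ge1$, $v>w$ and $\xi_i=v^2/|\zeta-\lambda_i|^2$. If $\theta=N^{-1}\sum_i\xi_i^q<1$, then*
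$$\mathbb E\operatorname{Tr}(G^\dagger G)^q\le\frac{N}{(1-\theta)(v-w)^{2q}}.\tag{14}$$

The proof reads back-substitution as an unfavourable game, in the spirit of [18]. The eigenvalues are revealed from the last to the first, and $T_0$ fixes a stake before each is seen.

*Proof.* Let $\mathcal F_n$ be generated by $\lambda_{n+1},\dots,\lambda_N$. Let $r_i$ and $a_i$ be the $i$th rows of $G$ and of $1+T_0G$. Then $r_i=a_i/(\zeta-\lambda_i)$, and $a_i$ is $\mathcal F_i$-measurable. Set $a_0=0$. Triangularity and the Cauchy–Schwarz inequality give, for every $y$,
$$\sum_{i\ge n}|a_iy|^2\le\Big(|y|+w\Big(\sum_{i>n}|r_iy|^2\Big)^{1/2}\Big)^2\le\frac{v}{v-w}|y|^2+wv\sum_{i>n}|r_iy|^2 .$$
The matrix-valued wealth
$$W_n=\frac v{v-w}\,\mathbb 1+\sum_{i>n}(\xi_i-1)\,a_i^\dagger a_i\tag{15}$$
therefore satisfies
$$W_n\succeq a_n^\dagger a_n+v(v-w)\sum_{i>n}r_i^\dagger r_i .\tag{16}$$
Thus the stake $a_n^\dagger a_n$ never exceeds the wealth, and $W_0\succeq v(v-w)G^\dagger G$.

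We claim that for some $\mathcal F_n$-measurable $s_n\in[0,1]$,
$$\operatorname{Tr}W_{n-1}^q\le(1-s_n+s_n\xi_n^q)\operatorname{Tr}W_n^q .\tag{17}$$
Put $a=a_n$, $V=W_n+(\xi-1)a^\dagger a$ and $F(\xi)=\operatorname{Tr}V^q$. It suffices to show that $F$ is concave as a function of $\xi^q$. The tangent at $\xi=1$ then gives Eq. (17) with $s_n=aW_n^{q-1}a^\dagger/\operatorname{Tr}W_n^q$, which lies in $[0,1]$ by Eq. (16).

This concavity is a special case of a theorem of Carlen and Lieb [19], and it has a short direct proof. By continuity assume $W_n\succ a^\dagger a$. Let $V$ have eigenvalues $x_j$ and orthonormal eigenvectors $u_j$. Put $\pi_j=\xi|au_j|^2/x_j$, so that $\sum_j\pi_j=\xi aV^{-1}a^\dagger\le1$. Then
$$\xi F'=q\sum_j\pi_jx_j^q,\qquad \xi^2F''=q\sum_{j,k}\pi_j\pi_k\,x_jx_k\frac{x_j^{q-1}-x_k^{q-1}}{x_j-x_k}.$$
The coefficient of $\pi_j\pi_k$ in the last sum is the average of the convex function $(q-1)s^{-q}$ between $1/x_j$ and $1/x_k$. It is therefore at most $(q-1)(x_j^q+x_k^q)/2$. Hence $\xi F''\le(q-1)F'$, which is the required concavity.

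It remains to account for the information that revealed eigenvalues give about the others. Let $E_{n,j}$ be the average of $\prod_{i\in S}\xi_i^q$ over the $j$-element subsets $S$ of $\{1,\dots,n\}$. It is $\mathcal F_n$-measurable. For $j\le n-1$, symmetry gives
$$\mathbb E[E_{n-1,j}\mid\mathcal F_n]=E_{n,j},\qquad \mathbb E[\xi_n^qE_{n-1,j}\mid\mathcal F_n]=E_{n,j+1}.$$
With $h_n=\sum_{j=0}^nE_{n,j}$, Eq. (17) now yields
$$\mathbb E[h_{n-1}\operatorname{Tr}W_{n-1}^q\mid\mathcal F_n]\le h_n\operatorname{Tr}W_n^q .$$
We have $h_0=1$, and Maclaurin's inequality $E_{N,j}\le\theta^j$ gives $h_N\le1/(1-\theta)$. Thus
$$\mathbb E\operatorname{Tr}W_0^q\le\frac N{1-\theta}\Big(\frac v{v-w}\Big)^q,$$
and Eq. (16) finishes the proof. ∎

### 3. Size and abundance of transient trajectories

We prove the upper bounds of Theorem 1 for a regular list. Part (a) holds because $M+M^\dagger\prec0$ for large $N$.

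For part (b), fix $1<q<p/2$ and $w<v<w_{2q}$. By continuity there are $\eta\in(0,w_\infty)$ and $\theta_0<1$ such that
$$v^{2q}\int|\zeta-z|^{-2q}\,d\nu(z)\le\theta_0\qquad\text{on the line }\operatorname{Re}\zeta=-\eta.\tag{18}$$
This also holds for large $|\zeta|$. It therefore holds on the boundary $\Gamma$ of a large rectangle that surrounds $K$ and has its right side on this line. Theorem 3 and Cauchy's formula give, for large $N$,
$$\sup_{\zeta\in\Gamma}\mathbb E\operatorname{Tr}(G^\dagger G)^q\le CN,\qquad |e^{tM}y|^2\le Ce^{-2\eta t}\oint_\Gamma|Gy|^2\,|d\zeta| .\tag{19}$$
Hence $\mathbb EA_{\max}^q\le CN$. Markov's inequality and $q\uparrow p/2$ prove the bound on $A_{\max}$. For the abundance we treat late and early times separately.

*Late times.* We use an estimate for sums with negative drift. Suppose that $X_i$ are revealed one at a time and that $c_i\ge0$ is known before $X_i$. Suppose also that whenever $c_i>0$, the conditional mean of $X_i$ is at most $-\delta<0$ and that of $|X_i|^{q+2}$ is at most $B$. Then
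$$\mathbb E\Big(\sum_ic_iX_i\Big)_+^q\le C(q,\delta,B)\sum_i\mathbb Ec_i^q .\tag{20}$$
By homogeneity and induction, it suffices to prove $\mathbb E(s+X)_+^q\le s_+^q+C$ for all real $s$. The inequality $(1+x)_+^q\le1+qx+C(x^2+|x|^{q+2})$ shows that for $s$ above some $s_0\geq1$,
$$\mathbb E(s+X)_+^q\le s^q(1-q\delta/s+C/s^2)\le s^q .$$
For $s\le s_0$ the expectation is bounded. This proves Eq. (20).

By Eqs. (3) and (18) and Jensen's inequality, there are $\delta>0$ and an event $\mathcal G$ with negligible complement on which
$$\mathbb E[\xi_i\mid\mathcal F_i]=\frac1i\sum_{j\le i}\xi_j\le1-\delta\qquad\text{for all }i>L,\ \zeta\in\Gamma .$$
With $C_1=(v-w)^{-2}$, Eqs. (15) and (16) at $n=L$ give
$$\|G\|_F^2\le C_1N+\frac1{v(v-w)}\sum_{i>L}(\xi_i-1)|a_i|^2+L\|G\|^2 .$$
Apply Eq. (20) with $X_i=\xi_i-1$ and $c_i=|a_i|^2\,\mathbf 1\{\mathbb E[\xi_i\mid\mathcal F_i]\le1-\delta\}$. Since
$$\sum_i|a_i|^{2q}\le C\sum_i|r_i|^{2q}\le C\operatorname{Tr}(G^\dagger G)^q,$$
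we obtain
$$\mathbb E\,\mathbf 1_{\mathcal G}\big(\|G\|_F^2-C_1N\big)_+^q\le CL^qN .\tag{21}$$

Write $y_0=y/|y|$, where $y$ is complex Gaussian with covariance $\mathbb 1/N$. Outside a negligible event, $|y|^2\ge1/2$. Given $M$,
$$N|Gy|^2=2\|G\|_F^2+\sum_jg_j^2(Y_j-2),$$
where the $g_j$ are the singular values of $G$ and the $Y_j$ are independent standard exponential variables. A second use of Eq. (20), together with Eqs. (19) and (21), gives
$$\mathbb E\,\mathbf 1_{\mathcal G}\big(|Gy|^2-2C_1\big)_+^q\le CL^qN^{1-q}$$
uniformly on $\Gamma$. Integrate over $\Gamma$ and apply the Jensen and Markov inequalities. Outside an event of probability at most $N^{1-q+o(1)}$, Eq. (19) then gives $|e^{tM}y_0|^2\le Ce^{-2\eta t}$ for all $t$. In particular, there is no amplification after a fixed time $t_1$.

*Early times.* Let $\phi(t)=|e^{tM}y_0|^2$, whose mean over $y_0$ is $\Phi(t)=N^{-1}\|e^{tM}\|_F^2$. By Eq. (18) and Jensen's inequality, Theorem 2 applies to $M'+\eta$. Together with Eq. (4), it gives
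$$\mathbb E\Phi(t)\le e^{-2\eta t}+o(1).$$
Exchanging two eigenvalues changes $e^{tM}$ by $O(1)$ in trace norm, by Duhamel's formula, and so changes $\Phi(t)$ by $O(1/N)$. Any function of a uniform permutation with this property deviates from its mean by a fixed amount with exponentially small probability [20]. The same holds for $\phi(t)-\Phi(t)$, by concentration on the sphere. Since $\phi'$ is bounded on $[0,t_1]$, for each $\varepsilon>0$ we have, outside a negligible event,
$$\phi(t)\le e^{-2\eta t}+\varepsilon\qquad(0\le t\le t_1).$$

Let $|\phi''|\le2C_2$ on this interval. Choose $t_0\in(0,t_1)$ and $\varepsilon$ so small that $e^{-2\eta t_0}+\varepsilon+C_2t_0^2\le1$. Then $\phi\le1$ on $[t_0,t_1]$. The convex function $\phi(t)+C_2t^2$ is at most one at $0$ and at $t_0$, so $\phi\le1$ on $[0,t_0]$ as well.

Combining the two time ranges gives $\mathcal N\le N^{1-q+o(1)}$. Letting $q\uparrow p/2$ proves Eq. (7).

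*The exponential ceiling.* For $q=1$, Eq. (17) describes a scalar gambler, whose growth is limited by Kelly's rate [21]. Its derivation did not use $\theta<1$. For $v>w$ and $\zeta\notin K$ put
$$\kappa_v(\zeta)=\max_{0\le s\le1}\int\log\big(1-s+sv^2|\zeta-z|^{-2}\big)\,d\nu(z).$$
The terms $\log(1-s_n+s_n\xi_n)$ are bounded. By Eq. (3), w.h.p. their conditional means are at most $\kappa_v(\zeta)+o(1)$ for all $n\ge L$. The martingale law of large numbers and Eq. (16) show that
$$\big(N^{-1}\log\|G(\zeta)\|^2-\kappa_v(\zeta)\big)_+\longrightarrow0\quad\text{in probability.}$$
This quantity is uniformly bounded on compact sets disjoint from $K$, so its area integral over such a set also tends to zero in probability.

The function $\log\|G\|$ is subharmonic, so its value at $i\omega$ is at most its average over a small disc around $i\omega$. Shrinking the discs and letting $v\downarrow w$ gives $\|G(i\omega)\|^2\le e^{(\kappa+o(1))N}$ w.h.p., uniformly for bounded $\omega$. Finally, apply Cauchy's formula on the boundary of a large left half-disc, on whose arc $\|G\|\le1$. This proves the upper bound in (c).

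### 4. Optimal generators of transient behaviour

Fix $\omega$ and put $\zeta=i\omega+1/\log N$. Since $G=\int_0^\infty e^{-t\zeta}e^{tM}dt$,
$$A\ge\frac{|Gy_0|^2}{\log^2N},\qquad A_{\max}\ge\frac{\|G\|^2}{\log^2N}.\tag{22}$$
Projecting $y_0$ on the top right singular vector of $G$ gives, for $0<s<1$,
$$\mathbb P\big(|Gy_0|^2\ge s\|G\|^2\,\big|\,M\big)\ge(1-s)^{N-1}.\tag{23}$$
In this section $\xi=w^2/|i\omega-z|^2$ with $z$ drawn from $\nu$, and $\xi^{(1)},\xi^{(2)},\dots$ are independent copies of $\xi$.

*The chain below the threshold.* Let $w=w_p<w_2$ and $q=p/2$, and take $\omega$ optimal in Eq. (5). Then $\mathbb E\xi^q=1$ and $\xi$ is non-constant, so $\alpha=\mathbb E[\xi^q\log\xi]>0$. Tilting the law by $\xi^q$ and applying the central limit theorem gives Cramér's bound
$$\mathbb P\Big(\sum_{j\le n}\log\xi^{(j)}\ge n\alpha\Big)\ge e^{-qn\alpha-o(n)}.\tag{24}$$

Fix $b>0$. Divide the first $N/\log N$ diagonal positions into $N^{1-o(1)}$ windows of length $n=\lceil(b/\alpha)\log N\rceil$. Use cells so small that $\log\xi$ varies by at most $\varepsilon$ on each cell of positive mass.

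These windows use only $o(N)$ entries of the list. Whatever has been drawn before, the next entry therefore falls in a given cell with probability at least $e^{-\varepsilon}$ times its $\nu$-mass, for large $N$. So Eq. (24) applies to each window, conditionally on the earlier ones, up to factors $e^{O(\varepsilon n)}$ in the level and in the probability. Since $\varepsilon$ is arbitrary, Eq. (13) gives
$$\mathbb P\big(\|G\|^2\ge N^{b-o(1)}\big)\ge1-\exp\big(-N^{1-qb-o(1)}\big).$$

Letting $b\uparrow1/q$ in this bound and using Eq. (22) gives $A_{\max}\ge N^{2/p-o(1)}$ w.h.p. For $b>1$, Eq. (23) with $s=1/N$ gives $\mathcal N\ge N^{1-qb-o(1)}$. Letting $b\downarrow1$ completes part (b).

*Layers above the threshold.* Let $w>w_2$ and choose $\omega$ with $\mathbb E\xi=e^\ell$. A chain multiplies the gains $\xi$ one by one, so it responds to their geometric mean. We make the system respond to their arithmetic mean by mixing within layers.

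Group the positions into $k=\lfloor N/m\rfloor$ consecutive layers of size $m$, leaving the remainder uncoupled. Let block $(j,j+1)$ of $T_0$ be $wU_j$, with $U_j$ unitary, and let all other blocks vanish. Then $\|T_0\|=w$. If $D_j$ is the restriction of $w(\zeta-\Lambda)^{-1}$ to layer $j$, block $(1,k)$ of $wG$ is
$$D_1U_1D_2\cdots U_{k-1}D_k .$$

For the moment take the $U_j$ independent and Haar distributed, and apply this product to an independent uniform unit vector. As usual for isotropic products [22], the directions $u_j$ entering the factors $D_j$ are independent, uniform and independent of $\Lambda$. Hence
$$\log\big(w^2\|G\|^2\big)\ge\sum_{j=1}^k\log|D_ju_j|^2 .$$
The terms are bounded and exchangeable. Any two converge jointly to independent copies of $\log S$, where $S=\sum_{i\le m}\pi_i\xi^{(i)}$ and $\pi$ is an independent uniform point of the simplex. By Chebyshev's inequality, their average tends to $\mathbb E\log S$ in probability.

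We have $\mathbb ES=e^\ell$ and $\operatorname{Var}S=2\operatorname{Var}\xi/(m+1)$. Put $C_\nu=\operatorname{Var}\xi/(\min_K\xi)^2$, which does not depend on $w$. Taylor's formula gives
$$\mathbb E\log S\ge\ell-\frac{C_\nu}{m+1}.$$
With $m=\lfloor2C_\nu/\ell\rfloor+1$, the growth per position is at least $\ell/(2m)\ge c$. Equations (22) and (23), with $s=N^{-2}$, give $A\ge e^{(c-o(1))N}$ w.h.p.

This holds for every regular list, and hence for the random spectrum in (S). Fubini's theorem now supplies deterministic $U_j$, not depending on the spectrum, with the same property. This completes part (c).

*The circular law.* The maximum in Eq. (8) is attained at $\omega=0$. On bounded ranges $\log(1+x)\le x-c_0x^2$ for some $c_0>0$. Therefore, as $w\downarrow w_2$,
$$c\le\kappa\le\max_s\big[s(e^\ell-1)-c_0s^2\operatorname{Var}\xi\big]=O(\ell^2).$$
The integral in Eq. (8) is concave in $s$, and its derivative at $s=1$ is
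$$1-\mathbb E\xi^{-1}=1-\frac{\mu^2+\sigma^2/2}{w^2}.$$
When this is non-negative, $\kappa=\mathbb E\log\xi=2\log(w/\mu)$ by the mean value property. The entry $G_{1N}$ in Eq. (13) attains this rate, and Eqs. (22) and (23) transfer it to $A$. This proves part (d) and completes Theorem 1. ∎

### 5. Initial conditions aligned with the non-orthogonality matrix

The phase diagram of [3] allows $y_0$ to be chosen together with $T_0$. For the average norm, this freedom does not lower the threshold.

**Theorem 4.** *In the complex fixed $T_0$ model with $w\le w_2$, for every fixed $t\ge0$,*
$$\limsup_{N\to\infty}\ \sup_{T_0,\,y}\ \mathbb E|e^{tM}y|^2\le1,\tag{25}$$
*where $\|T_0\|\le w$ and $y$ is a deterministic unit vector in the Schur basis. For $w>w_2$, the chain with $y=e_N$ has a limiting average norm that is unbounded in $t$.*

*Proof.* By Kostlan's theorem, $\max_i|z_i|$ has bounded exponential moments, so negligible events do not affect these averages. By Eq. (4), we may take the $z_i=\lambda_i+\mu$ independent and uniform in $|z|\le\sigma$. Put $X=Z+T_0$ and $m_k=\mathbb E|z|^{2k}$.

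For a polynomial $f=\sum_jf_jz^j$ let $f^{[k]}=\sum_{j\ge k}f_jz^{j-k}$. Equation (12) becomes
$$(f(X)y)_i=\sum_{k\ge0}z_i^k\,\big(f_ky+T_0f^{[k+1]}(X)y\big)_i .$$
The coefficients of $z_i^k$ are independent of $z_i$, and distinct powers of $z_i$ are orthogonal. Taking means gives $\mathbb Ef(X)y=f(T_0)y$, by induction on the degree. Taking mean squares shows that $V(f)=\mathbb E|f(X)y-f(T_0)y|^2$ obeys
$$V(f)\le\sum_{k\ge1}m_k|f^{[k]}(T_0)y|^2+w^2\sum_{k\ge0}m_kV(f^{[k+1]}).$$
Another induction gives
$$V(f)\le\sum_{k\ge1}d_k|f^{[k]}(T_0)y|^2,\qquad d_k=m_k+w^2\sum_{j=0}^{k-2}m_jd_{k-1-j}.\tag{26}$$

On square-integrable functions of $z$, define the self-adjoint operator $J\varphi=|z|^2\varphi+w^2\,\mathbb E\varphi$. Expanding $J^{k-1}|z|^2$ shows that the recursion in Eq. (26) is solved by
$$d_k=\langle1,J^{k-1}(J-w^2)1\rangle .$$
Since $\mathbb E(\mu^2-|z|^2)^{-1}=w_2^{-2}$, the Cauchy–Schwarz inequality gives $w^2|\mathbb E\varphi|^2\le\mathbb E[(\mu^2-|z|^2)|\varphi|^2]$. Hence $0\preceq J\preceq\mu^2$ and $d_k\le(\mu^2-w^2)\mu^{2k-2}$.

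On $\ell^2(\mathbb N;\mathbb C^N)$, the operator
$$\widetilde T(x_0,x_1,x_2,\dots)=\big(T_0x_0,\ \sqrt{\mu^2-w^2}\,x_0,\ \mu x_1,\ \mu x_2,\dots\big)$$
has norm at most $\mu$. Equation (26) now gives
$$\mathbb E|f(X)y|^2\le|f(T_0)y|^2+(\mu^2-w^2)\sum_{k\ge1}\mu^{2k-2}|f^{[k]}(T_0)y|^2=\big|f(\widetilde T)(y,0,0,\dots)\big|^2 .$$
For the Taylor polynomials of $e^{tz}$, the right side is at most $e^{2\mu t}$. This proves Eq. (25).

For the chain with independent eigenvalues, $\mathbb E|e^{tM}e_N|^2$ increases with $N$ to a finite limit. If this limit were bounded in $t$, the Laplace transform would bound $\mathbb E|G_{1N}(\eta)|^2$ uniformly in $N$ for each $\eta>0$. For $w>w_2$ and small $\eta$, this contradicts Eq. (13). ∎

## C. Conclusions

For the complex fixed $T_0$ model, the norm required for typical transient behaviour can be lowered from $\mu$ to $w_2$, and no further. The gap is largest in relative terms near May's instability, since $w_2\to0$ as $\mu\downarrow\sigma$. For $w_2<w<\mu$, every deterministic initial condition has negative mean reactivity, yet a layered $T_0$ amplifies a random one exponentially in $N$ with high probability.

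The size of the triangular part does not by itself produce transients. The triangular part of a Ginibre matrix has norm at least $(\sqrt e-o(1))\sigma\approx1.65\,\sigma$ [23], and the corresponding average norm decays [4]. Throughout the window $\sigma<\mu<\sqrt2\,\sigma$ identified in [3], Eq. (6) gives $w_2<1.21\,\sigma$. A smaller triangular part, suitably arranged, thus achieves what the ensemble's own does not.

Several questions remain open. We have not determined the abundance at $w=w_2$, nor the optimal exponential rate between the bounds of Eq. (8) outside the range covered by Theorem 1(d). The real ensemble needs a separate treatment, because its Schur form has real eigenvalues and $2\times2$ blocks and does not satisfy (S).
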